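# SpanEvo: Minimax-Optimal Rates under Monotone Selection for Identity-Aware Federated Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoEvo (Wang et al., 2026) solves a federated potential game using stochastic gradients and a selection rule based on exact objective values. Its main theorem gives an $O(1/\sqrt T)$ rate for a surrogate objective, assuming that the prototypes have bounded total drift. We show that the same two sources of information support faster rates, and we determine the optimal one. Our variant, SpanEvo, approaches stationarity of the true potential under partial participation, with no drift assumption and no residual error. Under bounded variance its rate is $O(\min\{T^{-1/2},d/T\})$. If the noise covariance has known eigenvectors and eigenvalues $O(i^{-\alpha})$ with $\alpha>1$, the rate is $O(T^{-\alpha/(\alpha+1)})$ in every dimension. Under a moment condition, no knowledge of the covariance is needed. We prove a matching lower bound for all randomized algorithms and every prescribed Gaussian noise covariance, whenever the dimension is at least of order $\log^2T$.

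## 1. Introduction

In personalized multimodal federated learning, clients observe different modalities and train different models. Wang et al. (2026) describe their collaboration as a potential game on a product of Riemannian manifolds. In their solver, GeoEvo, each client receives a prototype, generates gradient and evolutionary proposals, and keeps the proposal with the smallest surrogate value.

Their Theorem 4.10 bounds the squared surrogate gradient by $O(1/\sqrt T)$. It assumes bounded cumulative prototype drift, which is a property of the trajectory being analyzed. Their transfer to the true potential (Proposition D.9) leaves errors from prototype compression and partial participation. In the rate proof, exact evaluation serves only to show that selection does no worse than stochastic gradient descent (SGD).

This raises a question: *how much can exact evaluations add to noisy gradients?* With unrestricted dimension and only a variance bound, they add nothing (Arjevani et al., 2023). We give an answer for every noise covariance. For one player with smoothness $L$, initial gap $\Delta$, and noise eigenvalues $s_1,s_2,\dots$, the optimal number of oracle calls to reach gradient norm $\varepsilon$ is of order

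$$
\frac{L\Delta}{\varepsilon^2}\bigl(1+D(\varepsilon^2)\bigr),
\qquad D(\mu)=\sum_i\min\{1,s_i/\mu\}, \tag{1}
$$

under a polylogarithmic dimension condition. In place of $D(\varepsilon^2)$, the SGD bound has $\sum_i s_i/\varepsilon^2$ and the random-search bound has $d$. The quantity $D(\varepsilon^2)$ can be polynomially smaller than both.

The paper makes three contributions. (i) **Faster Convergence to Equilibrium.** We bound the gradient of the true potential, with a rate that reflects each client's dimension, noise and availability (Theorem 4.4). (ii) **Adaptation to Unknown Noise.** Searching the span of sampled gradients attains this rate without covariance information (Theorem 4.6). (iii) **Minimax Optimality.** No randomized algorithm improves the rate by more than a constant factor, even with unlimited communication (Theorems 4.7 and 4.8).

## 2. Problem Formulation

### 2.1. The Identity-Aware Potential Game

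We use the game of Wang et al., with the Euclidean structure space of their Eq. (43). Client $k\in[K]$ chooses $\theta_k$ in a $d_k$-dimensional Riemannian manifold $\Theta_k$ with a smooth retraction $\mathrm{Retr}$. Tangent norms and projections use its metric, which may be the damped Fisher metric.

For each modality $m\in\mathcal M_k$, the client has a representation $z_k^m=\mathcal T_k^m(\theta_k)$. The losses $F_k$ and maps $\mathcal T_k$ are $C^1$. For $W=(\theta_1,\dots,\theta_K)$, the potential is

$$
V(W)=\sum_k w_kF_k(\theta_k)+\frac\lambda2\sum_{k<l}\omega_{kl}\sum_{m\in\mathcal M_k\cap\mathcal M_l}\|z_k^m-z_l^m\|^2, \tag{2}
$$

where $w_k>0$, $\lambda\ge0$ and $\omega_{kl}=\omega_{lk}\ge0$. Write $g_k(W)$ for block $k$ of $\operatorname{grad}V(W)$. The first-order Nash equilibria are the zeros of $\operatorname{grad}V$.

### 2.2. Exact Values and Noisy Gradients

As in GeoEvo, a client can evaluate its local objective exactly and can draw independent unbiased stochastic gradients $\hat g_k$. Each operation counts as one *oracle call*.

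**Definition 2.1** (Noise Profile). Client $k$ has profile $\sigma_{k,0}\ge\dots\ge\sigma_{k,d_k}=0$ if, at every state and for every $j$, some $j$-dimensional tangent subspace $E_{k,j}$ satisfies

$$
\mathbb E\bigl\|P_{E_{k,j}^\perp}(\hat g_k-g_k)\bigr\|^2\le\sigma_{k,j}^2 .
$$

Here $P_E$ is the orthogonal projection onto $E$. The profile is *known* if the client can compute these subspaces.

The variance bound $\sigma^2$ of Wang et al. (their Assumption 4.8) gives a known profile with $\sigma_{k,j}=\sigma$ for $j<d_k$, since any subspaces will do.

If the covariance is dominated by an operator whose eigenvalues are at most $s_{k,1}\ge s_{k,2}\ge\cdots$, its leading eigenspaces give $\sigma_{k,j}^2=\sum_{i>j}s_{k,i}$. GeoEvo has such an operator available. For an empirical log-loss on a linear parameter space, the empirical Fisher matrix $\mathbf F_k$ is the second moment of a sample gradient. In the damped metric, the covariance is therefore dominated by $w_k^2(\mathbf F_k+\epsilon I)^{-1}\mathbf F_k$.

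### 2.3. Limitations of the Existing Surrogate

GeoEvo applies the total neighbor weight to every modality, including modalities that only some neighbors possess. The resulting bias cannot be removed by a sharper analysis.

**Proposition 2.2** (Persistent Bias). *There is a three-client strongly convex quadratic game and an initialization from which GeoEvo, with full participation and exact gradients, has zero drift and $\|\operatorname{grad}V(W^t)\|^2=2$ for all $t$.*

*The example is in Appendix B.*

## 3. Methodology

### 3.1. Server: Midpoint Prototypes

The server stores the latest representation of every client, starting from one initial upload. Absent clients do not move, so the stored values are always current. It sends each participant the weights and prototypes

$$
\Omega_k^m=\sum_{l\ne k:\,m\in\mathcal M_l}\omega_{kl},
\qquad
Z_k^m=\frac1{\Omega_k^m}\sum_{l\ne k:\,m\in\mathcal M_l}\omega_{kl}z_l^m
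\qquad(m\in\mathcal M_k),
$$

omitting modalities with $\Omega_k^m=0$. Communication remains one message in each direction per participant. The client's surrogate is

$$
U_k(\theta;W)=w_kF_k(\theta)+\lambda\sum_m\Omega_k^m\Bigl\|\mathcal T_k^m(\theta)-\frac{z_k^m+Z_k^m}{2}\Bigr\|^2. \tag{3}
$$

This is the separable majorization of De Pierro (1995), applied to (2).

**Lemma 3.1** (Simultaneous Descent). *The gradient of $U_k(\cdot;W)$ at $\theta_k$ is $g_k(W)$. For every $W'$,*

$$
V(W')-V(W)\le\sum_k\bigl[U_k(\theta_k';W)-U_k(\theta_k;W)\bigr].
$$

### 3.2. Client: Subspace Search and Selection

The client chooses a small tangent subspace $H$ and measures the gradient on $H$ with exact values. There are two rules for choosing $H$.

**Split Rule.** Fix $j_k\in\{0,\dots,d_k\}$ and let $E=E_{k,j_k}$. Draw a uniform unit vector $u\in E$, with $u=0$ if $j_k=0$. Set $H=\operatorname{span}\{u,P_{E^\perp}\hat g_k\}$. Random search thus handles the noisiest directions, and the stochastic gradient handles the rest.

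**Span Rule.** Draw $n\in\{1,2,4,\dots\}$ with $\Pr(n\ge2^i)=2^{-i}$. If $n\ge d_k$, let $H$ be the whole tangent space. Otherwise let $H$ be the span of $n$ independent stochastic gradients.

---

**Algorithm 1** SpanEvo, round $t=0,1,\dots$

**Require:** the constants $\Delta$ and $L_k$ of Section 4.1.

Each participant $k\in\mathcal S^t$ performs the following steps, with $U=U_k(\cdot;W^t)$.

1. Choose $H_k^t$ by one of the two rules, and an orthonormal basis $u_1,\dots,u_r$ of it. If $r=0$, set $c=0$ and go to step 4.
2. Set $\eta_{k,t}=(t+1)^{-1}\sqrt{\Delta/(KL_k)}$ and $h=\eta_{k,t}/\sqrt r$.
3. **Probe:** $c=\sum_{i=1}^r h^{-1}\bigl[U(\mathrm{Retr}_{\theta_k^t}(hu_i))-U(\theta_k^t)\bigr]u_i$.
4. **Select:** let $\theta_k^{t+1}$ minimize $U$ over a finite pool containing $\theta_k^t$ and $\mathrm{Retr}_{\theta_k^t}(-c/L_k)$.
5. Upload $\mathcal T_k(\theta_k^{t+1})$.

---

With the minimal pool, the split rule uses one stochastic gradient and at most four values per participation. The span rule uses $O(\log 2d_k)$ calls in expectation. GeoEvo's Fisher, NES and PSO proposals, or the results of further local steps, may be added to the pool without weakening the convergence bounds.

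**Lemma 3.2** (Pathwise Budget). *Under Assumptions 4.1 and 4.2 below, on every sample path $V(W^t)$ is non-increasing and*

$$
\sum_{t\ge0}\sum_{k\in\mathcal S^t}\frac{\|P_{H_k^t}\,g_k(W^t)\|^2}{L_k}\le3\Delta. \tag{4}
$$

*Both lemmas are proved in Appendix C.*

## 4. Theoretical Analysis

### 4.1. Preliminaries and Assumptions

**Assumption 4.1** (Initial Gap). $V(W^0)-\inf V\le\Delta$, where $\Delta>0$.

**Assumption 4.2** (Local Smoothness). If $V(W)\le V(W^0)$ and $\|\xi\|\le2\sqrt{\Delta/L_k}$, then

$$
\bigl|U_k(\mathrm{Retr}_{\theta_k}\xi;W)-U_k(\theta_k;W)-\langle g_k(W),\xi\rangle\bigr|\le\tfrac{L_k}2\|\xi\|^2 .
$$

Wang et al. derive their smoothness condition from $C^2$ data and a compact sublevel set. Those hypotheses imply Assumption 4.2 as well. The pullback Hessians are bounded on the compact set $\{V(W)\le V(W^0),\ \|\xi\|\le1\}$, and one can take $L_k$ to be the larger of that bound and $4\Delta$. Remark C.1 treats one-sided smoothness.

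**Assumption 4.3** (Participation). Let $\mathcal F_t$ be the history before round $t$. Then $\Pr(k\in\mathcal S^t\mid\mathcal F_t)\ge p_k>0$. Given $\mathcal F_t$, the clients' fresh randomness is independent of $\mathcal S^t$.

Participation may be correlated across clients and may depend on the past.

For budgets $N=(N_1,\dots,N_K)$, put $A_k=L_k\Delta/N_k$ and define

$$
\boxed{\;\mathcal R(N)=\min_{0\le j_k\le d_k}\Bigl\{\max_k\,(1+j_k)A_k+\Bigl(\sum_k\sigma_{k,j_k}^2A_k\Bigr)^{1/2}\Bigr\}.\;} \tag{5}
$$

Write $\mathcal R_T=\mathcal R(p_1T,\dots,p_KT)$ and $\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\operatorname{grad}V(W^t)\|^2$. The symbols $c_0$ and $C$ denote positive absolute constants, which may differ between statements.

### 4.2. Convergence to First-Order Nash Equilibria

**Theorem 4.4** (Rate for the True Potential). *Suppose Assumptions 4.1–4.3 hold and the noise profiles are known. Then SpanEvo with the split rule and indices attaining (5) satisfies, for every $T\ge1$,*

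$$
\mathcal G_T\le3\,\mathcal R_T .
$$

*Proof Sketch.* If $X$ is the conditional mean of $\|P_Hg\|^2$, the split rule gives $\|g\|^2\le(1+j)X+\sigma_j\sqrt X$. The budget (4) controls the sum of the $X$'s. ∎

**Corollary 4.5** (Explicit Rates). *Let $L_k\le L$, $p_k\ge p$, $d_k\le d$ and $A=L\Delta/(pT)$.*

*(i) If the variance is at most $\sigma^2$, then*

$$
\mathcal G_T\le3A+3\min\{dA,\ \sigma\sqrt{KA}\}.
$$

*With $j_k=d_k$, one also has $\sum_{t\ge0}\|\operatorname{grad}V(W^t)\|^2<\infty$ almost surely. Hence, almost surely, every limit point is a first-order Nash equilibrium.*

*(ii) If the known profiles come from eigenvalues $s_{k,i}\le s\,i^{-\alpha}$ with $\alpha>1$, then, for a constant depending only on $\alpha$,*

$$
\mathcal G_T\le C_\alpha\bigl[A+(Ks)^{1/(\alpha+1)}A^{\alpha/(\alpha+1)}\bigr].
$$

### 4.3. Adaptation to Unknown Noise

**Theorem 4.6** (No Covariance Information). *Suppose Assumptions 4.1–4.3 hold, with profiles that need not be known. Suppose that for some $\nu\in(0,1]$, at every state and for every tangent vector $w$, the noise $\zeta=\hat g_k-g_k$ satisfies*

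$$
\mathbb E|\langle w,\zeta\rangle|\ge\nu\,\bigl(\mathbb E\langle w,\zeta\rangle^2\bigr)^{1/2}. \tag{6}
$$

*Then SpanEvo with the span rule satisfies $\mathcal G_T\le C\nu^{-2}\mathcal R_T$ for all $T\ge1$ simultaneously.*

The span rule uses no knowledge of the profiles, the subspaces, $\nu$, $p_k$ or $T$. Every Gaussian distribution satisfies (6) with $\nu=\sqrt{2/\pi}$.

Some condition is necessary when the subspaces are unknown. The $\varepsilon^{-4}$ lower bound of Arjevani et al. (2023) allows exact values, and its noise has rank one at each point.

### 4.4. Matching Lower Bounds

In this subsection, one call at $\theta$ returns both $F(\theta)$ and $\nabla F(\theta)+\zeta$, with fresh noise $\zeta\sim\mathcal N(0,\Sigma)$. The algorithm knows $\Sigma$, may be randomized, and may query and output arbitrary points.

**Theorem 4.7** (Every Covariance). *Let $\Sigma\succeq0$ be any $d\times d$ matrix, with $D$ defined from its eigenvalues by (1). Let $N\ge1$ be an integer, and suppose that*

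$$
0<\varepsilon^2\le c_0L\Delta,\qquad
N\le c_0\frac{L\Delta}{\varepsilon^2}\bigl(1+D(\varepsilon^2)\bigr),\qquad
d\ge C\log^2(2N).
$$

*There is a distribution over coercive $C^\infty$ functions $F:\mathbb R^d\to\mathbb R$, with $\|\nabla^2F\|\le L$ and $F(0)-\inf F\le\Delta$, under which every $N$-call algorithm outputs a point with $\|\nabla F\|\ge\varepsilon$ with probability at least $3/4$.*

*Proof Sketch.* We build a long sequence of hidden directions, each of which must be found inside a ball of constant radius. They are drawn with covariance proportional to $\operatorname{diag}(\min\{1,s_i/\gamma^2\})$, where $\gamma\asymp\varepsilon$. Each then takes about $D(\varepsilon^2)$ calls to find, however values and gradients are combined. ∎

**Theorem 4.8** (Minimax Optimality). *Fix noise profiles and budgets with $\mathcal R(N)\le\Delta\min_kL_k$ and $d_k\ge C\log^2(2N_k)$ for all $k$. Consider any algorithm, possibly centralized, that makes at most $N_k$ calls to client $k$ in expectation on every instance. Then some game (2) satisfying Assumptions 4.1–4.2, with these known profiles and Gaussian noise, forces the output $\widehat W$ to satisfy*

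$$
\mathbb E\|\operatorname{grad}V(\widehat W)\|^2\ge c_0\,\mathcal R(N).
$$

*If the profiles are the eigenvalue tails of prescribed matrices $\Sigma_k$, the noise can be taken to be exactly $\mathcal N(0,\Sigma_k)$.*

When the participation probabilities equal $p_k$, the split rule makes at most $5p_kT$ expected calls to client $k$. Since $\mathcal R(5N)\ge\mathcal R(N)/5$, returning a uniformly random iterate is optimal up to an absolute constant. For fixed $\nu$, the span rule is optimal up to a factor $O(\log 2\max_kd_k)$ in calls.

*Complete proofs appear in Appendix D.*

## 5. Comparison of Guarantees

This work is theoretical and reports no experiments. Table 1 compares squared-gradient bounds for identical client parameters, with $A=L\Delta/(pT)$. The third and fourth rows express the classical rates in this notation.

*Table 1.* Stationarity guarantees.

| Result | Objective | Drift assumption | Order of the bound |
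|---|---|---|---|
| GeoEvo, Theorem 4.10 | surrogate | yes | $T^{-1/2}$ |
| GeoEvo, Proposition D.9 | $V$ | yes | $T^{-1/2}+\bar\delta+\bar\beta$ |
| SGD rate | $V$ | no | $A+\sigma_0\sqrt{KA}$ |
| Random-search rate | $V$ | no | $dA$ |
| **SpanEvo** | $V$ | no | $A+\min_j\{jA+\sigma_j\sqrt{KA}\}$ |

Here $\bar\delta$ and $\bar\beta$ are GeoEvo's compression and participation residuals. The two classical rates correspond to $j=0$ and $j=d$.

For example, take $s_i=i^{-2}$ and $d\ge\sqrt T$, with the other parameters fixed. Neither classical bound is better than $T^{-1/2}$, while the minimax rate is $\Theta(T^{-2/3})$.

## 6. Conclusion

Midpoint prototypes remove GeoEvo's drift assumption and residual errors. Its exact evaluations then support a faster rate, governed by the effective dimension of the gradient noise, and this rate is minimax optimal.

Two limits should be noted. The upper bounds hold in every dimension, but optimality is proved only for $d_k\gtrsim\log^2(2N_k)$. Also, we count oracle calls, and in practice an exact evaluation may cost much more than a stochastic gradient.

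## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- Bartlett, Bousquet, Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chen, Cao, Yuan, Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409, 2023.
- Cheng, Wu, Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. *NeurIPS*, 2021.
- De Pierro. A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography. *IEEE Trans. Med. Imaging*, 1995.
- Dinh et al. A new look and convergence rate of federated multi-task learning with Laplacian regularization. arXiv:2102.07148, 2021.
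- Ghadimi, Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- *Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689, 2026.
- Kozak, Becker, Doostan, Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. *Comput. Optim. Appl.*, 2021.
- Ledoux, Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Maheswaranathan, Metz, Tucker, Choi, Sohl-Dickstein. Guided evolutionary strategies. *ICML*, 2019.
- Mendelson. Learning without concentration. *J. ACM*, 2015.
- Nesterov, Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Ou. Finding stationary points in fixed dimension. arXiv:2612.42959, 2027.
- Peng, Tang, Jia. Lower bounds for smooth nonconvex zeroth-order optimization. arXiv:2610.27550, 2026.
- Wang, Hu, Jiang, Guo, Liu, Gao, Sun, Yin. GeoEvo: Identity-aware potential game with geometric evolution for personalized multimodal federated learning. *ICML*, 2026.
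- Xia, Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- Xiao. Potentiality-based smoothed randomized stochastic gradient schemes for solving nonconvex nonsmooth games under uncertainty. arXiv:2602.19325, 2026.
- Zhang. Learning bounds for kernel regression using effective data dimensionality. *Neural Comput.*, 2005.

# A. Related Works

### A.1. Personalized Federated Learning and Potential Games

The game, the Fréchet prototypes and the selection rule are due to Wang et al. (2026). Nonconvex guarantees based on stochastic gradients are known for Laplacian coupling (Dinh et al., 2021), partial personalization (Chen et al., 2023) and potential games (Xiao, 2026). Lemma 3.1 is a direct application of De Pierro's majorization.

### A.2. Gradient-Guided Random Search

The two endpoint rates go back to Ghadimi and Lan (2013) and Nesterov and Spokoiny (2017). Finite differences on a subspace appear in Kozak et al. (2021). The closest algorithms are guided evolutionary strategies (Maheswaranathan et al., 2019) and prior-guided zeroth-order methods (Cheng et al., 2021). Both combine approximate gradients with random directions, and the latter are analyzed through the alignment of the prior with the gradient.

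To our knowledge, the rate (5) and its optimality are new. Effective dimensions and similar head–tail formulas are familiar from kernel learning (Zhang, 2005; Bartlett et al., 2005). The proof of Theorem 4.6 uses the idea of the small-ball method (Mendelson, 2015).

### A.3. Oracle Lower Bounds

Chains of randomly hidden directions follow Carmon et al. (2020) and Arjevani et al. (2023). The latter is the closest lower bound. It allows exact values, but uses specially designed noise in polynomially large dimension.

For exact gradients, the exponent two is now known to be optimal in fixed dimension (arXiv:2612.39689; Ou, 2027). Those results have a better dimension requirement than the case $\Sigma=0$ of Theorem 4.7. Xia and Yuan (2026) and Peng et al. (2026) study value-only oracles. Theorem 4.7 treats both sources of information together, for every prescribed covariance.

# B. Appendix for the Problem Formulation

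**Proof of Proposition 2.2.** Let the modality sets be $\{1,2\}$, $\{1\}$ and $\{2\}$, with parameters $x\in\mathbb R^2$ and $y_1,y_2\in\mathbb R$. Use identity representations and $\lambda=\omega_{12}=\omega_{13}=1$. Let the weighted losses be $\frac12\|x-(3,3)\|^2$ and $\frac12(y_i+1)^2$. GeoEvo's surrogates (Eq. (12) of Wang et al.) are

$$
\tfrac12\|x-(3,3)\|^2+\|x-y^t\|^2
\qquad\text{and}\qquad
\tfrac12(y_i+1)^2+\tfrac12(y_i-x_i^t)^2 .
$$

At $x=(1,1)$, $y=(0,0)$, every client is at the unique minimizer of its surrogate, so selection never moves it. At this point $\nabla_xV=(-1,-1)$ and $\nabla_yV=0$. ∎

# C. Appendix for the Methodology

### C.1. Proof of Lemma 3.1

Let $\delta_k^m=\mathcal T_k^m(\theta_k')-z_k^m$, and put

$$
\ell_k=w_k[F_k(\theta_k')-F_k(\theta_k)]+\lambda\sum_m\Omega_k^m\langle\delta_k^m,z_k^m-Z_k^m\rangle .
$$

Expanding (3) and (2) gives

$$
U_k(\theta_k';W)-U_k(\theta_k;W)=\ell_k+\lambda\sum_m\Omega_k^m\|\delta_k^m\|^2,
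$$

$$
V(W')-V(W)=\sum_k\ell_k+\frac\lambda2\sum_{k<l}\omega_{kl}\sum_{m\in\mathcal M_k\cap\mathcal M_l}\|\delta_k^m-\delta_l^m\|^2 .
$$

The two expansions agree to first order, which proves the gradient identity. The inequality follows from $\frac12\|a-b\|^2\le\|a\|^2+\|b\|^2$. ∎

### C.2. Proof of Lemma 3.2

Each pool contains the current point. By Lemma 3.1, $V(W^t)$ is non-increasing, and the surrogate decreases of all clients in all rounds sum to at most $\Delta$. In particular, Assumption 4.2 applies at every iterate.

Fix $k,t$ and drop these indices. A step of length $\sqrt{2\Delta/L}$ against $g$ lowers $U$ by at least $\|g\|\sqrt{2\Delta/L}-\Delta$. By Lemma 3.1, no step lowers $U$ by more than $\Delta$. Hence $\|g\|\le\sqrt{2L\Delta}$.

Each difference quotient has error at most $Lh/2$, so $\|c-P_Hg\|\le L\eta/2$. Therefore

$$
\|c\|/L\le(\sqrt2+\tfrac12)\sqrt{\Delta/L},
$$

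and Assumption 4.2 applies to the candidate step. Since $c\in H$, the selected point lowers $U$ by at least

$$
\frac{\langle g,c\rangle}{L}-\frac{\|c\|^2}{2L}
=\frac{\|P_Hg\|^2-\|c-P_Hg\|^2}{2L}
\ge\frac{\|P_Hg\|^2}{2L}-\frac{L\eta^2}{8}.
$$

We have $\sum_{k,t}L_k\eta_{k,t}^2=\pi^2\Delta/6$. The left side of (4) is thus at most $2\Delta+\pi^2\Delta/24\le3\Delta$. ∎

*Remark C.1* (One-Sided Smoothness). Suppose only the upper inequality of Assumption 4.2 holds. In the split rule, replace the probes by the candidate steps $\pm2^a\eta\,u_i$, for all integers $a\ge0$ with $2^a\eta\le2\sqrt{\Delta/L}$. There are $O(\log(2K(t+1)))$ of them, and they need only be compared.

Let $b=\max_i|\langle g,u_i\rangle|$. If $b\ge L\eta$, some step length lies in $[b/(2L),b/L]$, and that step gains at least $3b^2/(8L)$. In all cases the gain is at least $3(\|P_Hg\|^2-2L^2\eta^2)/(16L)$. So (4) and Theorem 4.4 hold with $9$ in place of $3$.

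# D. Appendix for the Theoretical Analysis

### D.1. Proofs of Theorem 4.4 and Corollary 4.5

Regard $H_k^t$ as drawn whether or not client $k$ participates. Put

$$
X_k^t=\mathbb E\bigl[\|P_{H_k^t}g_k(W^t)\|^2\mid\mathcal F_t\bigr],
\qquad x_k=\frac1T\sum_{t<T}\mathbb EX_k^t .
$$

Taking expectations in (4) and using Assumption 4.3 gives

$$
\sum_k\frac{p_k}{L_k}\sum_{t\ge0}\mathbb EX_k^t\le3\Delta,
\qquad\text{and hence}\qquad\sum_k\frac{x_k}{A_k}\le3. \tag{7}
$$

Fix $k,t$ and condition on $\mathcal F_t$. Let $g'=P_{E^\perp}g$ and $\hat g'=P_{E^\perp}\hat g$. If $j\ge1$, then $\mathbb E\langle g,u\rangle^2=\|P_Eg\|^2/j$. Thus $\|P_Eg\|^2\le jX$, which also holds for $j=0$.

Since $\hat g'\in H$, the Cauchy–Schwarz inequality gives

$$
\|g'\|^4=\bigl(\mathbb E\langle P_Hg,\hat g'\rangle\bigr)^2\le X\bigl(\|g'\|^2+\sigma_j^2\bigr).
$$

For nonnegative numbers, $y^2\le ay+b$ implies $y\le a+\sqrt b$. So $\|g'\|^2\le X+\sigma_j\sqrt X$, and

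$$
\|g\|^2\le(1+j)X+\sigma_j\sqrt X. \tag{8}
$$

Average over $t$, then apply Jensen's inequality, Cauchy–Schwarz and (7):

$$
\mathcal G_T\le\sum_k\bigl[(1+j_k)x_k+\sigma_{k,j_k}\sqrt{x_k}\bigr]
\le3\max_k(1+j_k)A_k+\Bigl(3\sum_k\sigma_{k,j_k}^2A_k\Bigr)^{1/2}. \tag{9}
$$

This proves Theorem 4.4.

For Corollary 4.5(i), evaluate (5) with all $j_k=0$ and with all $j_k=d_k$. In the second case, (7) and (8) give $\mathbb E\sum_t\|\operatorname{grad}V(W^t)\|^2<\infty$. The statement about limit points follows by continuity.

For (ii), use $\sigma_{k,j}^2\le C_\alpha s(1+j)^{1-\alpha}$ and take $j_k=\min\{d_k,\lfloor(Ks/A)^{1/(\alpha+1)}\rfloor\}$. ∎

The upper bound in (1) follows by taking $j=\#\{i:s_i>\varepsilon^2\}$, for which $D(\varepsilon^2)=j+\sigma_j^2/\varepsilon^2$.

### D.2. Proof of Theorem 4.6

**Lemma D.1** (Sampled Spans). *Assume (6), and let $\mu=\|g\|^2>0$. Fix any $j$ and put $n_*=144\nu^{-2}(1+j+\sigma_j^2/\mu)$. If $H$ is spanned by $n\ge n_*$ independent stochastic gradients $\hat g^1,\dots,\hat g^n$, then $\Pr(\|P_Hg\|^2\ge\mu/2)\ge1/2$.*

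*Proof.* Let $\Sigma$ be the actual noise covariance. Put $B=\Sigma+\mu I$ and $\|w\|_B^2=\langle w,Bw\rangle$. By Ky Fan's principle, the eigenvalues of $\Sigma$ after the $j$ largest sum to at most $\sigma_j^2$. Therefore

$$
\mathbb E\|B^{-1/2}\hat g\|^2=\langle g,B^{-1}g\rangle+\operatorname{tr}(B^{-1}\Sigma)\le1+j+\sigma_j^2/\mu .
$$

Define the deterministic function $a(w)=\mathbb E|\langle w,\hat g\rangle|$ and the random variable

$$
Y=\sup_{\|w\|_B\le1}\Bigl[a(w)-\frac1n\sum_i|\langle w,\hat g^i\rangle|\Bigr]\ge0 .
$$

Let $\epsilon_i$ be independent random signs. Symmetrization and contraction for the 1-Lipschitz map $|\cdot|$ (Ledoux and Talagrand, 1991) give

$$
\mathbb EY\le2\,\mathbb E\sup_{\|w\|_B\le1}\Bigl\langle w,\frac1n\sum_i\epsilon_i\hat g^i\Bigr\rangle
\le2\sqrt{\frac{1+j+\sigma_j^2/\mu}{n}}\le\frac\nu6 .
$$

Suppose that $\|P_Hg\|^2<\mu/2$. Set $w=P_{H^\perp}g/\|P_{H^\perp}g\|^2$. Then $w$ is orthogonal to every sample, $\langle w,g\rangle=1$, and $\mu\|w\|^2<2$.

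Jensen's inequality gives $a(w)\ge1$. Condition (6) gives $\nu\langle w,\Sigma w\rangle^{1/2}\le a(w)+1\le2a(w)$. Thus $\|w\|_B^2\le6a(w)^2/\nu^2$, and so $Y\ge\nu/3$. By Markov's inequality, this has probability at most $1/2$. ∎

The span rule draws $n\ge n_*$ with probability at least $1/(2n_*)$. If $n\ge d_k$, the conclusion of the lemma holds trivially. Hence $X\ge\mu/(8n_*)$.

With $X'=1152\nu^{-2}X$, this reads $\mu^2\le X'\bigl((1+j)\mu+\sigma_j^2\bigr)$. So (8) holds for every $j$ with $X'$ in place of $X$, including when $g=0$. Repeating (9) gives $\mathcal G_T\le3456\,\nu^{-2}\mathcal R_T$. ∎

### D.3. The Hard Function

**Building Blocks.** Fix three nondecreasing $C^\infty$ functions from $\mathbb R$ to $[0,1]$, each with bounded first and second derivatives:

- $\psi$ equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$;
- $\chi(\tau)=e^{-1/(\tau-1)}$ for $\tau>1$, and $\chi(\tau)=0$ otherwise;
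- $\varphi(\tau)=1/(1+e^{-\tau})$.

Let $\kappa_0=\min\{\min_{[2,3]}\chi',\ \min_{[-21,3]}\varphi'\}>0$ and $c_1=\kappa_0/17<1$.

A *key* is a vector $v$ with $\frac12\le\|v\|\le2$. Define

$$
q(w)=3\int_0^{\|w\|}\psi(\rho-6)\,d\rho,
\qquad\tau_v(w)=\langle v,w\rangle-q(w).
$$

The function $q$ is smooth and convex, and its first two derivatives are bounded independently of the dimension. It vanishes for $\|w\|\le8$, and $\|\nabla q\|=3$ for $\|w\|\ge9$. Since $q(w)\ge\max\{0,3\|w\|-27\}$,

$$
\tau_v(w)\ge1\quad\Longrightarrow\quad\|w\|\le26\ \text{ and }\ \langle v,w\rangle\ge1. \tag{10}
$$

**Lemma D.2** (One Block). *Suppose $\tau_v(w)\le3$ and $\kappa\ge0$, with $\kappa\ge\kappa_0$ if $\tau_v(w)\ge-21$. Then $\|\kappa\nabla\tau_v(w)-\nabla q(w)\|\ge c_1$.*

*Proof.* If $\|w\|\ge9$, the norm is at least $3(\kappa+1)-2\kappa\ge3$.

Otherwise $\tau_v(w)\ge-21$. Let $w^*=4v/\|v\|^2$. Then $\|w^*\|\le8$, $q(w^*)=0$ and $\tau_v(w^*)=4$. Concavity of $\kappa\tau_v-q$ gives

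$$
\langle\kappa\nabla\tau_v(w)-\nabla q(w),\,w^*-w\rangle\ge\kappa(4-\tau_v(w))+q(w)\ge\kappa_0 .
$$

Finally, $\|w^*-w\|\le17$. ∎

**Recursive Construction.** Let $r_l=2^{2l/3}$, $B_0=1$ and $B_l=2B_{l-1}+4r_l$. Then $B_l\le17\cdot2^l$. A *level-$l$ pair* $(G,e)$ consists of a gain $G$ and a completion flag $e$.

At level $0$ there is one block of variables $y_0\in\mathbb R^{n_0}$ and one *leaf key* $v$. Set

$$
G=\varphi(\tau_v(y_0)),\qquad e=\psi(\tau_v(y_0)),\qquad Q_0=q(y_0).
$$

At level $l\ge1$, take two level-$(l-1)$ pairs $(G',e')$ and $(G'',e'')$. They have separate keys but are functions of the *same* variables. Add blocks $y_l,z_l\in\mathbb R^{n_1}$ and two unit *internal keys* $u,u^+$. Write $r=r_l$, $\alpha=\tau_u(y_l/r)$ and $\beta=\tau_{u^+}(z_l/r)$. Define

$$
\begin{aligned}
G={}&(1-\psi(\alpha))\bigl[G'+re'\varphi(\alpha)\bigr]
+\psi(\alpha)\bigl[B_{l-1}+r+G''+re''\varphi(\beta)\bigr]+r\chi(\alpha)+r\chi(\beta),\\
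e={}&\psi(\beta),\qquad\qquad Q_l=Q_{l-1}+rq(y_l/r)+rq(z_l/r).
\end{aligned} \tag{11}
$$

By induction, $0\le G\le B_l$. The hard function of depth $J\ge1$ is $f=Q_J-G$. It is smooth and coercive, and $f(0)-\inf f\le17\cdot2^J$.

**Lemma D.3** (Uniform Smoothness). *$\|\nabla^2f\|\le\Lambda$ for an absolute constant $\Lambda$.*

*Proof.* Consider the factors $e'$ and $e''$ in (11), and the factors $\psi,\chi,\varphi$ evaluated at $\alpha$ or $\beta$. Each is bounded by $1$ and has gradient $O(r_l^{-1})$ and Hessian $O(r_l^{-2})$. Apart from the convex combination $(1-\psi(\alpha))G'+\psi(\alpha)G''$, the formula for $G$ has a bounded number of products of such factors, with coefficients $O(2^l)$.

Let $\Gamma_l$ and $\Lambda_l$ be the suprema of $\|\nabla G\|$ and $\|\nabla^2G\|$ over all level-$l$ pairs. The product rule gives

$$
\Gamma_l\le\Gamma_{l-1}+C\frac{2^l}{r_l},
\qquad
\Lambda_l\le\Lambda_{l-1}+C\Bigl(\frac{\Gamma_{l-1}}{r_l}+\frac{2^l}{r_l^2}\Bigr).
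$$

Thus $\Gamma_l=O(2^{l/3})$, and the increments of $\Lambda_l$ are at most $O(2^{-l/3})$, which is summable. The Hessian of $Q_J$ is block diagonal with uniformly bounded blocks. ∎

**Lemma D.4** (No Early Stationary Point). *For every level-$l$ pair and every constant $a\ge0$, we have $\|\nabla(G+ae-Q_l)\|\ge c_1$ wherever $e<1$.*

*Proof.* At level $0$, apply Lemma D.2 with $\kappa=\varphi'+a\psi'$.

Let $l\ge1$. The second bracket in (11) is at least the first, so

$$
\kappa_\alpha:=r^{-1}\partial_\alpha(G+ae)\ge(1-\psi(\alpha))e'\varphi'(\alpha)+\chi'(\alpha),
$$

$$
\kappa_\beta:=r^{-1}\partial_\beta(G+ae)\ge\psi(\alpha)e''\varphi'(\beta)+\chi'(\beta).
$$

The $y_l$-block of the gradient is $(\kappa_\alpha\nabla\tau_u-\nabla q)(y_l/r)$, and the $z_l$-block has the analogous form. Since $e<1$, we have $\beta<3$. The following cases are exhaustive.

- If $2<\alpha<3$, Lemma D.2 applies to $y_l$.
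- If $\alpha\le2$ and $e'=1$, Lemma D.2 applies to $y_l$.
- If $\alpha\ge3$ and $e''=1$, Lemma D.2 applies to $z_l$.
- If $\alpha\le2$ and $e'<1$, the gradient in the lower-level variables is that of $G'+r\varphi(\alpha)e'-Q_{l-1}$. The induction hypothesis applies.
- If $\alpha\ge3$ and $e''<1$, the same argument applies to $G''+r\varphi(\beta)e''-Q_{l-1}$. ∎

**Ordering the Keys.** List the keys recursively: those of $G'$, then $u$, then those of $G''$, then $u^+$. There are $M=3\cdot2^J-2$ keys, of which $2^J$ are leaves. Every leaf is immediately followed by an internal key.

Let $\tau_i(x)$ be the scalar through which key $i$ enters the construction. Then $G$ is a fixed smooth function of $\tau_1,\dots,\tau_M$. Define $f^{[I]}$ by replacing $\tau_i$ with $0$ for all $i>I$. It depends only on the first $I$ keys.

**Lemma D.5** (Later Keys Are Invisible). *On the open set where $\tau_I<1$ and $\tau_i<1$ for all internal $i>I$, we have $e=0$ and $f=f^{[I]}$.*

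*Proof.* We show by induction on the level that, under these inequalities, $e=0$ and $G$ is unchanged when the $\tau_i$ with $i>I$ are set to $0$. Level $0$ is immediate.

In (11), the hypothesis gives $\beta<1$, so $e=\chi(\beta)=0$. There are four positions for key $I$.

- If it is $u^+$, there are no later keys.
- If it belongs to $G''$, then $e''=0$ by induction. So $\beta$ disappears, and the induction hypothesis covers $G''$.
- If it is $u$, then $\psi(\alpha)=0$, and all later keys disappear.
- If it belongs to $G'$, then $\alpha<1$ and $e'=0$. So $G=G'$, and the induction hypothesis applies. ∎

### D.4. The Cost of Finding One Leaf Key

**Lemma D.6** (Joint Use of Values and Gradients). *Let $S\succeq0$ satisfy $\operatorname{tr}S=1$ and $\|S\|\le1/D'$, where $D'\ge8$. Draw $v\sim\mathcal N(0,S)$ conditioned on $\frac12\le\|v\|\le2$. An observer receives $Y_t=v+\zeta_t$ for $t=1,\dots,b$, with independent $\zeta_t\sim\mathcal N(0,D'S)$. It then chooses $w_1,\dots,w_b$ adaptively and sees $\langle v,w_t\rangle$ exactly after each choice. Then*

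$$
\Pr\bigl(\exists t:\ \|w_t\|\le26,\ \langle v,w_t\rangle\ge1\bigr)\le104\sqrt{b/D'} .
$$

*Proof.* Without conditioning, $\|v\|^2$ has mean $1$ and variance at most $2/D'$. By Chebyshev's inequality, the conditioning event has probability at least $1/2$. It suffices to prove half the stated bound for unconditioned $v$. We may fix the observer's own randomness.

The posterior mean $\bar v=(b+D')^{-1}\sum_tY_t$ satisfies $\mathbb E\|\bar v\|^2=b/(b+D')$. The residual $v-\bar v$ is Gaussian, is independent of the $Y_t$, and has covariance at most $S$. Write it as $BZ$, where $B$ is symmetric, $\|B\|^2\le1/D'$, and $Z$ is standard Gaussian and independent of the $Y_t$.

Apply Gram–Schmidt to $Bw_1,Bw_2,\dots$ to obtain $o_1,o_2,\dots$, with $o_t=0$ when no new direction appears. Each $o_t$ is determined by the $Y$'s and the earlier numbers $\langle Z,o_i\rangle$. Given those, the component of $Z$ orthogonal to the earlier directions is still standard Gaussian on that orthogonal complement. Hence $\mathbb E\sum_t\langle Z,o_t\rangle^2\le b$.

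For every $t$,

$$
|\langle v,w_t\rangle|\le\|w_t\|\Bigl[\|\bar v\|+\Bigl(\frac1{D'}\sum_{i\le b}\langle Z,o_i\rangle^2\Bigr)^{1/2}\Bigr].
$$

The bracket does not depend on $t$ and has mean at most $2\sqrt{b/D'}$. It reaches $1/26$ with probability at most $52\sqrt{b/D'}$. ∎

### D.5. Proof of Theorem 4.7

**Parameters.** Use an eigenbasis of $\Sigma$ with $s_1\ge\dots\ge s_d$. Set

$$
\gamma=\frac\varepsilon{c_1},\qquad
D'=\sum_{i\le\lceil d/2\rceil}\min\{1,s_i/\gamma^2\},\qquad
D_0=3\cdot10^6,\qquad
b=\max\{1,\lfloor D'/D_0\rfloor\}.
$$

Since $D'\ge c_1^2D(\varepsilon^2)/2$, the number $b$ is at least an absolute constant times $1+D(\varepsilon^2)$.

Let $J\ge1$ be minimal with $2^J\ge2N/b$. Then $2^J\le\max\{2,4N/b\}$ and $M\le12N$. Put $n_1=\lfloor d/(4J)\rfloor$ and $n_0=d-2Jn_1\ge\lceil d/2\rceil$. Let $y_0$ consist of the first $n_0$ coordinates. If $C$ is large enough, the dimension hypothesis gives

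$$
(N+1)M\,e^{-n_1/1352}\le1/8. \tag{12}
$$

Draw all keys independently, with the internal keys uniform on the unit sphere. If $D'<D_0$, let every leaf key be a fixed unit vector. Otherwise draw the leaf keys as in Lemma D.6, where $S$ is diagonal with

$$
S_{ii}=\min\{1,s_i/\gamma^2\}/D'\quad\text{for }i\le\lceil d/2\rceil,
\qquad S_{ii}=0\quad\text{otherwise}.
$$

Define

$$
F(\theta)=\frac{\gamma^2\Lambda}{L}\,f\Bigl(\frac{L\theta}{\gamma\Lambda}\Bigr).
$$

By Lemma D.3, $\|\nabla^2F\|\le L$. The gap of $F$ is at most $17\cdot2^J\gamma^2\Lambda/L$, which is at most $\Delta$ when $c_0$ is small enough.

After rescaling, the algorithm queries $f$ with noise covariance $\Sigma/\gamma^2$. Treat its output as query $x_{N+1}$. By Lemma D.4, it suffices to show that $\tau_M(x_{N+1})<1$ with probability at least $3/4$. Fix the algorithm's own randomness.

**A Simulated Oracle.** Maintain a pointer $I$, initially $1$. At a query $x$, proceed as follows.

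1. If key $I$ is a leaf and $\tau_I(x)\ge1$, increase $I$ by one.
2. Answer with the value and the noisy gradient of $f^{[I]}$.
3. If key $I$ is internal, increase $I$ by one.

Once $I=M+1$, answer with $f$. Let $I_t$ be the pointer just before query $t$. All events below refer to this simulation.

Let $\mathcal B$ be the event that $\tau_i(x_t)\ge1$ for some $t\le N+1$ and some internal $i\ge I_t$. Run the simulated and true oracles with the same noise vectors. Outside $\mathcal B$, Lemma D.5 applies at every execution of step 2, so the two interactions coincide.

**Internal Keys Are Not Guessed.** Fix $t$ and an internal key $i$. The event $\{I_t\le i\}$, and the query $x_t$ on that event, are determined by the earlier keys and the noise. They are therefore independent of key $i$.

A uniform unit vector $u\in\mathbb R^n$ satisfies $\Pr(\langle u,w\rangle\ge\delta)\le e^{-n\delta^2/2}$ for every unit vector $w$ and $0<\delta<1$ (Ball, 1997, Lemma 2.2). Take $\delta=1/26$. Then (10), (12) and a union bound give $\Pr(\mathcal B)\le1/8$.

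**The Pointer Moves Slowly.** We show that $\Pr(I_{N+1}=M+1)\le1/8$.

If $D'<D_0$, then $b=1$ and there are $2^{J+1}-2>N$ internal keys. Each query passes at most one of them, so the probability is zero.

Suppose $D'\ge D_0$. Call a leaf *short* if the pointer leaves it during one of the first $b$ queries made after reaching it. Condition on the earlier keys and on the history up to the pointer's arrival at a leaf $I$. Its key $v$ still has its original distribution.

Consider a query $x$ with $\tau_I(x)<1$. The value $f^{[I]}(x)$ is determined by $x$ and the scalar $\langle v,y_0\rangle$. The gradient has the form

$$
\nabla f^{[I]}(x)=a-\kappa v,
$$

where $v$ is placed in block $y_0$, and the vector $a$ and scalar $\kappa$ are determined by the same data. Moreover, $0\le\kappa\le1$. Indeed, the leaf's flag is locally constant, and $\varphi(\tau_I)$ enters $G$ multiplied only by factors of the form $\psi$ or $1-\psi$.

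Extend $S$ by zeros to $\mathbb R^d$. By construction, $D'S\preceq\Sigma/\gamma^2$. The observer of Lemma D.6 can therefore reproduce the law of the noisy gradient as

$$
a-\kappa Y_t+\mathcal N\bigl(0,\ \Sigma/\gamma^2-\kappa^2D'S\bigr),
$$

using a new $Y_t$ for each query. By (10) and that lemma, each leaf is short with probability at most $104/\sqrt{D_0}\le1/16$.

Each leaf that is passed and is not short consumes at least $b$ queries of its own. At most $N/b\le2^{J-1}$ leaves can do so. Hence $I_{N+1}=M+1$ requires at least half of the leaves to be short. By Markov's inequality, this has probability at most $1/8$.

**Conclusion.** With probability at least $3/4$, the event $\mathcal B$ fails and $I_{N+1}\le M$. Key $M$ is internal, so $\tau_M(x_{N+1})<1$. ∎

### D.6. Proof of Theorem 4.8

Write $R=\mathcal R(N)$. Since $A_k\le R\le L_k\Delta$, we have $N_k\ge1$. Let $D_k$ denote the function (1) for client $k$'s covariance.

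**Dividing the Gap.** We construct weights $\pi_k\ge0$ summing to one, and admissible covariances, such that

$$
A_k\bigl(1+D_k(\pi_kR)\bigr)\ge R/4\qquad\text{whenever }\pi_k>0. \tag{13}
$$

If some $A_k\ge R/2$, put all the weight on that client. Use the prescribed covariances, or zero noise if none are prescribed.

Otherwise let $j_k=\min\{d_k,\lfloor R/(2A_k)\rfloor-1\}\ge0$. Then $(1+j_k)A_k\le R/2$ for all $k$. The definition (5) forces

$$
\Xi:=\sum_k\sigma_{k,j_k}^2A_k\ge R^2/4 .
$$

Set $\pi_k=\sigma_{k,j_k}^2A_k/\Xi$. If $\pi_k>0$, then $j_k<d_k$, and so $(1+j_k)A_k\ge R/4$. For these clients we claim that

$$
D_k(\mu)\ge\min\{1+j_k,\ \sigma_{k,j_k}^2/\mu\}\qquad\text{for all }\mu>0. \tag{14}
$$

For a prescribed covariance there are two cases. If $s_{k,j_k+1}\ge\mu$, the first $j_k+1$ terms of $D_k(\mu)$ equal one. Otherwise, the terms after the first $j_k$ sum to $\sigma_{k,j_k}^2/\mu$.

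For a general profile, use isotropic noise of total variance $\sigma_{k,j_k}^2$ on the first $j_k+1$ coordinates. It satisfies Definition 2.1 with the coordinate subspaces and gives equality in (14). Clients with $\pi_k=0$ receive zero noise.

Since $A_k\sigma_{k,j_k}^2/(\pi_kR)=\Xi/R\ge R/4$, inequality (14) implies (13).

**The Game.** Take $\Theta_k=\mathbb R^{d_k}$, $W^0=0$ and $\mathcal T_k\equiv0$, so that $V=\sum_kw_kF_k$. If $\pi_k=0$, let $w_kF_k=\frac{L_k}2\|\theta\|^2$.

If $\pi_k>0$, draw $w_kF_k$ independently from Theorem 4.7, with smoothness $L_k$, gap $\pi_k\Delta$, budget $\lceil4N_k\rceil\le5N_k$, and accuracy $\varepsilon_k^2=c'\pi_kR$. Here $c'=\min\{1,c_0/20\}$, with $c_0$ the constant of that theorem. Its hypotheses follow from $R\le L_k\Delta$, from (13) and the monotonicity of $D_k$, and from the dimension condition.

Fix such a client $k$. The other clients are independent of $F_k$, so they can be treated as part of the algorithm's randomness. By Markov's inequality, the algorithm exceeds $\lceil4N_k\rceil$ calls to client $k$ with probability at most $1/4$. Applying Theorem 4.7 to the algorithm truncated at that budget gives

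$$
\Pr\bigl(\|g_k(\widehat W)\|\ge\varepsilon_k\bigr)\ge1/2 .
$$

Summing over clients yields $\mathbb E\|\operatorname{grad}V(\widehat W)\|^2\ge\frac12\sum_k\varepsilon_k^2=c'R/2$. This holds on average over the random game, and hence for at least one game. ∎
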